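# Asymptotically Sharp Entropy Bounds for Resource-Constrained Systems with Dependent Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resource-constrained system activates $M$ of $N$ objects and succeeds when all $k$ objects in a random request are active. Lam, Geng, and Li bounded the best success probability in terms of the entropy of the request, treating the active set as a list of $\binom Mk$ guesses. We determine the list size that entropy really guarantees. For arbitrarily dependent requests, the least entropy at which the best success probability can be as low as $\psi=(M/N)^\theta$ is $\ln(L/\psi)+o(1)$. Here $L=M/k$ if $\psi\ge M/(N-k)$, and $L=M/(k-\theta)$ if $\psi=o(M/N)$. This holds for fixed or growing $k\ge2$ when $M/k\to\infty$, $M\ge\ln N$, $\psi^{1/k}N/M\to\infty$, and $\psi\le1/\ln(M/k)$. A second formula treats larger $\psi$. The proof extends to uniform hypergraphs a theorem of Janzer, Sudakov, and Tomon on small dense subgraphs. For the weighted sampling model of Lam, Geng, and Li, we find the list size for fixed $k$ and large $M$ outside transition ranges at integer $\theta$, and we show that their upper bound on the error probability fails for $k=2$.

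## I. Introduction

A communication system often has to commit its resources before it knows the demand. A proxy server, for instance, stores $M$ of $N$ objects, and a user then asks for $k$ of them. The request is served locally only if all $k$ are stored. The requested objects are usually dependent, since they may belong to one page or one task. Before designing a selection algorithm, we would like to know what performance our present knowledge of the demand guarantees. In this paper, we measure that knowledge by the entropy of the request and look for the best possible guarantee.

For a single requested object, this question has a long history. Feder and Merhav [3] give tight bounds between entropy and error probability for one guess, and Fano-type inequalities for lists of guesses are developed in [4], [5]. Entropy has been used to analyze prefetching [2] and, recently, stochastic caching [6]. Lam, Geng, and Li [1] determine the minimum entropy for $k=1$ and any $M$. For $k\ge2$, they regard each $k$-set as one object and replace $M$ by $\binom Mk$. However, the $\binom Mk$ most likely requests need not fit into $M$ objects.

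How many of them do fit is an extremal problem of the kind introduced by Brown, Erdős, and Sós [7]: how many edges of a $k$-uniform hypergraph can always be found on $M$ vertices? Special densities were studied in [8], [9]. The closest earlier result is due to Janzer, Sudakov, and Tomon [10], who settled a conjecture of Feige and Wagner [8] for graphs. For fixed $s>2$, they showed that a graph with $N$ vertices and large average degree $d\le N^{1-2/s}$ has a subgraph of average degree at least $s$ on at most $Nd^{-s/(s-2)}(\ln d)^{O(1)}$ vertices. We know of no earlier result of this precision for all densities when $k\ge3$.

This work is motivated by the multiple-object bounds of [1]. Our contributions are: 1) finding the minimum entropy of arbitrarily dependent requests to within $o(1)$, in the ranges stated in Theorem 3; 2) extending the theorem of [10] to every fixed $k$; 3) obtaining the sharp leading constant in the hypergraph problem when $k$ and the density may also grow, under condition (2) below; and 4) finding the minimum entropy in the sampling model of [1] for fixed $k$, in the ranges stated in Theorem 4, with a counterexample to the bound given there.

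Section II describes the model. Section III solves the hypergraph problem and derives the minimum entropy. Section IV turns this into performance bounds and compares them with [1]. Section V gives applications, and Section VI concludes. All proofs are in the Appendix.

## II. System Model

The objects form the set $[N]=\{1,\dots,N\}$, and $2\le k\le M<N$. A *request* is a random $k$-subset $S$ of $[N]$ with law $P$ and entropy $H(P)$. Logarithms are natural, and $h$ is the binary entropy function. An algorithm knows $P$ and activates a set $B$ of at most $M$ objects.

**Definition 1 (Merit and error probabilities).** The merit probability of the optimal strategy is
$$\psi(P)=\max_{|B|\le M}\Pr\{S\subseteq B\}.$$
Its error probability is $1-\psi(P)$.

**Definition 2 (Minimum entropy).** For $0<\psi<1$,
$$H_{\min}(\psi)=\inf\{H(P):\psi(P)\le\psi\}.$$

Thus an entropy below $H_{\min}(\psi)$ guarantees a merit probability above $\psi$, and no larger threshold does. Definition 2 allows any dependence among the requested objects. The following narrower model is the one used in [1] for distinct objects.

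**Definition 3 (Unique case).** Let $p(1)\ge\dots\ge p(N)\ge0$ sum to one, with $p(k)>0$. The request consists of $k$ successive draws without replacement, so that
$$P(S)=\sum_{(a_1,\dots,a_k)}\ \prod_{l=1}^k\frac{p(a_l)}{1-p(a_1)-\dots-p(a_{l-1})},$$
where the sum is over the orderings of $S$. We write $H^u_{\min}(\psi)$ for the infimum in Definition 2 over these laws.

## III. Optimum Entropies

### A. Preliminaries

Table I lists the notation. In asymptotic statements, all parameters, including $k$, may vary along a sequence unless they are said to be fixed.

**Table I. Notation, for a merit level $\phi$ with $(M/N)^k<\phi\le1$**

| Symbol | Definition | Meaning |
|---|---|---|
| $n$ | $M/k$ | Capacity in units of requests |
| $\rho$ | $N/M$ | Scarcity of the resource |
| $\theta$ | $\ln(1/\phi)/\ln\rho$ | Exponent of the merit level |
| $G$ | $\rho\,\phi^{1/k}$ | Gain per object over blind selection |

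The central quantity is
$$L=L(M,\phi)=\frac{M}{k-\theta}=\frac{n\ln\rho}{\ln G}=n\left(1+\frac{\ln(1/\phi)}{k\ln G}\right).\tag{1}$$

A *family* is a list of $k$-subsets of $[N]$, called its members, with repetition allowed. The *span* of some members is the size of their union. For $k=2$, a family is a loopless multigraph. The first two lemmas give simple ways to keep the span small.

**Lemma 1.** Let $0\le j\le k\le r\le N$ be integers, and mark $j$ objects in each member of a family of size $m$. Some set $R$ of $r$ objects contains all marked objects of at least $m(r/(eN))^j$ members.

**Lemma 2.** Let $s\ge0$ and $K\ge1$ be integers. A family with at least $s+KN/k$ members has $s$ members of span at most $(k-1)s+\lceil s/K\rceil$.

In the other direction, we use the standard random construction.

**Lemma 3.** Let $g=\phi\rho^k>1$ and
$$m=\left\lceil\frac{M\ln(e\rho)}{\phi\,(\ln g-1+1/g)}\right\rceil .$$
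There is a family of size $m$ in which any $M$ objects contain fewer than $\phi m$ members. If $m\le\binom Nk$, the members can be taken distinct.

### B. Dense Subfamilies

We now show that, for $\phi$ well below $M/N$ and well above $(M/N)^k$, no family is substantially worse than the random one. We begin with graphs.

**Lemma 4.** Let $0<\gamma\le1$, let $r\ge K\ge512$ be integers, and let $N\ge r$ and $0\le s\le Kr$. A loopless multigraph with at most $N$ vertices and at least $K^{3+2/\gamma}N(N/r)^{1-\gamma}$ edges has $\lceil s\rceil$ edges of span at most $\gamma s+8r\gamma^{-1}\ln K$.

Lemma 4 is an explicit form of the theorem of [10], and we give a self-contained proof. It repeatedly restricts the graph to the vertices near a few random roots. The radii follow the Engel expansion of $(1-\gamma)/\gamma$. Growing dense subgraphs from roots is an established idea [10], [11], and our bound on paths with common ends is the simplest case of a lemma of Bukh and Conlon [12].

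A short reduction carries the lemma to every $k$.

**Theorem 1.** Let $0<\beta\le k-1$ and $\gamma=\beta+1-\lceil\beta\rceil$. Let $K,r,s$ be integers with $r\ge K\ge512$, $k\le r\le N$, and $0\le s\le Kr$. Every family with at least
$$e^kK^{3+2/\gamma}\,r\,(N/r)^{k-\beta}$$
members has $s$ members of span at most $\beta s+9r\gamma^{-1}\ln K$.

**Corollary 1.** Fix $k\ge2$ and $0<\alpha\le k-1$. There is a constant $C$ such that, if $\rho\ge C$ and $M\ge(\ln\rho)^5$, every family with at least $M\rho^{k-\alpha}(\ln\rho)^C$ members has at least $M/\alpha$ members within some $M$ objects. This becomes false, even for distinct members, if $(\ln\rho)^C$ is replaced by a small positive constant.

The case $k=2$ of Corollary 1 is due to [10]. For the entropy problem, we also want to let $k$ grow and to let $\alpha$ tend to zero. We use the condition
$$G\to\infty,\qquad \phi\rho\to0,\qquad L^{1/k}=o(n).\tag{2}$$
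The last requirement keeps $L$ well below the trivial limit $\binom Mk$. It follows from the first whenever $n\to\infty$ and $M\ge\ln N$, because then $L\le kn^2/\ln G$.

**Theorem 2.** Assume (2). Every family with at least $L/\phi$ members has $(1-o(1))L$ members within some $M$ objects. Some family of at least $L/\phi$ distinct members has at most $(1+o(1))L$ members within any $M$ objects.

### C. Minimum Entropy

A law of minimum entropy need not be uniform on a family. When $\psi$ is large, it pays to give one request a large probability. The two possibilities lead to the function
$$F(x)=\begin{cases}\ln(x/\psi),&\psi\le1/\ln n,\\[2pt] h(\psi)+(1-\psi)\ln(e\,x\ln n),&\psi>1/\ln n.\end{cases}$$

**Theorem 3.** Let $n\to\infty$, $0<\psi<1$, and $\phi=\min\{\psi,1/\ln n\}$.

(i) If $\phi\ge M/(N-k)$, then
$$H_{\min}(\psi)=F(M/k)+o(1).$$

(ii) If (2) holds, then
$$H_{\min}(\psi)=F\!\left(\frac{M}{k-\theta}\right)+o(1).$$

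The proof of (i) also works for $k=1$, where it gives $F(M)$ for a list of $M$ guesses. We therefore call the argument of $F$ the *effective list size*. Pairwise disjoint requests are asymptotically extremal in (i), and random requests in (ii), with one heavy request added when $\psi>1/\ln n$.

Between the two ranges, the effective list size rises from $M/k$ to $M/(k-1)$. The lower bound in (i) needs only $n\to\infty$, and the upper bound in (ii) needs only $n\to\infty$ and $G\to\infty$. Hence, when $\rho\to\infty$ and $\phi=\Theta(M/N)$, they still determine $H_{\min}$ to within $\ln\frac{k}{k-1}+o(1)$.

## IV. Performance Analysis

### A. Arbitrarily Dependent Requests

Inverting Theorem 3 gives the best guarantee on the merit probability. We state it for a resource of polynomial size.

**Corollary 2.** Fix $k\ge2$, $0<\mu<1$, and $0<\theta<k$ with $\theta\ne1$. Let $M=\lfloor N^\mu\rfloor$, $N\to\infty$, and $H=\ln M+\theta\ln\rho$. Then
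$$\min_{H(P)\le H}\psi(P)=(1+o(1))\,e^{-H}\times\begin{cases}M/k,&\theta<1,\\ M/(k-\theta),&\theta>1.\end{cases}$$

### B. The Unique Case

Weighted sampling has more structure, and its effective list size rises in steps.

**Theorem 4.** Fix integers $1\le j\le k$. If $M\to\infty$, $\psi>\rho^{-j}$, and $\psi\rho^{j-1}\ln M\to0$, then
$$H^u_{\min}(\psi)=\ln\frac{\binom{M-k+j}{j}}{\psi}+o(1).$$

The list size $\binom Mk$ used in [1] is thus reached only on the last step, $j=k$. On the first step, the list size is $M-k+1$.

The discrepancy already appears in small systems. Write $M'=\binom Mk$, $N'=\binom Nk$, $\psi=\psi(P)$, $H=H(P)$, and $Y=\lfloor M'/\psi\rfloor$, which is $N'-y'$ in [1]. The upper bound of [1, Theorem 5] reads
$$1-\psi\le\max\left\{\max_{Y-M'<t\le N'-M'}\frac{tH}{(M'+t-1)\ln\frac{N't}{N'-M'}},\ \ 1-\frac{M'H}{Y\ln M'}\right\}.\tag{3}$$

Take $N=41$, $M=5$, $k=2$, and weights proportional to $(w,1,\dots,1)$. As $w\to\infty$, the request becomes object 1 together with one of the other 40 objects, chosen uniformly. So $H\to\ln40$ and $1-\psi\to0.9$.

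For large $w$, we have $Y\in\{99,100\}$ and $t\ge90$. The inner maximum in (3) is then at most $H/\ln90<0.83$, and the last term is at most $1-H/(10\ln10)<0.85$. Hence (3) fails, as does the equivalent lower bound on merit in [1, Theorem 6].

## V. Applications

### A. Cache System with Composite Pages

Suppose that a page consists of $k$ objects and that a proxy server stores $M$ objects. Storing whole pages in order of popularity is sure to serve $\lfloor M/k\rfloor$ pages. Corollary 2 tells us how much more can be guaranteed by exploiting objects that pages share.

When $\theta<1$, nothing more can be guaranteed to first order, because the pages may be disjoint. When $\theta>1$, sharing is unavoidable, and the worst-case hit probability improves by the factor $k/(k-\theta)$.

For example, let $k=3$, $M=\lfloor\sqrt N\rfloor$, and $H=\frac32\ln N$. The optimal cache always achieves a hit probability of at least $(1-o(1))/N$. This is three times the guarantee for disjoint pages, and for some demand no cache exceeds $(1+o(1))/N$.

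### B. Deciding Whether to Collect More Information

A uniformly random choice of $B$ needs no knowledge of $P$. For fixed $k$ and large $M$, it has merit probability $(1+o(1))\rho^{-k}$. We may ask how far the entropy must fall before we are sure to do better.

**Corollary 3.** Fix $k\ge2$ and $g>1$. If $M\to\infty$, $M\ge\ln N$, and $\rho^k/\ln M\to\infty$, then
$$H_{\min}(g\rho^{-k})=\ln(M\rho^k\ln\rho)+O(1).$$

This threshold lies $(k-1)\ln M-\ln\ln\rho+O(1)$ below the maximum entropy $\ln\binom Nk$. A reduction of that size may improve the optimal performance by no more than the factor $g$. Any further reduction that tends to infinity guarantees an unbounded factor.

## VI. Conclusion

We have determined, in the ranges of Theorems 3 and 4, how much performance the entropy of a multiple-object request guarantees. Under arbitrary dependence, the effective list size is $M/k$ or $M/(k-\theta)$. Under weighted sampling, it is $\binom{M-k+j}{j}$ with $j=\lceil\theta\rceil$. Each bound is matched by a construction, so it cannot be improved by any fixed amount of entropy.

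For arbitrary dependence and fixed $k$, we have located the minimum entropy only to within a constant in two transition ranges, $\phi=\Theta(M/N)$ and $\psi=g(M/N)^k$ with fixed $g>1$. The case where $M/k$ is bounded is not covered by Theorem 3.

## Appendix: Proofs of Lemmas and Theorems

### A. Proof of Lemma 1

A uniformly random $r$-set contains $j$ given objects with probability $\binom rj/\binom Nj\ge(r/(eN))^j$. Take expectations.

### B. Proof of Lemma 2

While fewer than $s$ members have been chosen, at least $KN/k$ remain. So some object lies in $K$ of the remaining members. Choose these, or as many as are still needed. A group of $t$ members with a common object has span at most $(k-1)t+1$, and there are $\lceil s/K\rceil$ groups.

### C. Proof of Lemma 3

Draw $m$ independent uniform $k$-sets. Each lies in a given $M$-set with probability at most $\rho^{-k}$. By the Chernoff bound, at least $\phi m$ of them do so with probability at most
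$$\exp\{-\phi m(\ln g-1+1/g)\}\le(e\rho)^{-M}.$$
Since $\binom NM<(e\rho)^M$, a union bound gives the family. For distinct members, sample without replacement. This does not increase the exponential moments of the count [14, Theorem 4], so the same bound applies.

### D. Proof of Lemma 4

Call the given exponent $\gamma_0$, and put $\Lambda=K^{2/\gamma_0}$ and $Q=K^3\Lambda$. We prove the following by induction on the integer $\ell\ge0$.

*Claim.* Let $\gamma_0\le\gamma\le1$, let $N\ge r$ be real, and let $0\le s\le r\min\{K,e^{\gamma_0\ell}\}$. If a loopless multigraph $\Gamma$ has at most $N$ vertices and at least $QN(N/r)^{1-\gamma}$ edges, then some $\lceil s\rceil$ edges have span at most $\gamma s+6r(\ell+1)$.

The lemma follows with $\ell=\lceil\gamma_0^{-1}\ln K\rceil$, since $\ln K>6$.

If $(1-\gamma)s\le r$, Lemma 2 gives span at most $s+1+r\le\gamma s+3r$. This covers $\ell=0$. Otherwise $\ell\ge1$ and $1-\gamma>1/K$. Put
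$$x=N/r,\qquad D=x^{1-\gamma},\qquad i=\lceil\gamma/(1-\gamma)\rceil .$$
Then
$$(i-1)(1-\gamma)<\gamma\le i(1-\gamma)<1,\qquad i<K.\tag{4}$$

*Step 1: Removing small dense pieces.* A *cluster* is a set of $t$ edges, with $K\le t\le4K$, of span at most $\gamma t+2$. Remove edge-disjoint clusters one at a time, stopping when at least $s$ edges have been removed or no cluster remains.

In the first case, we have used at most $r$ clusters and fewer than $s+4K$ edges. Their span is at most $\gamma s+4K+2r\le\gamma s+6r$, and we are done.

In the second case, at least $QND/2$ edges remain. Any $K$ parallel edges would form a cluster, so the remaining edges contain a simple graph with at least $2dN$ edges, where $d=QD/(4K)$. Repeatedly delete vertices of degree less than $d$. This leaves a simple graph $\Gamma_1$ with minimum degree at least $d$, at least $dN$ edges, and no cluster.

*Step 2: Balls are large.* For $1\le j\le i$, two vertices of $\Gamma_1$ are joined by at most $K^{j-1}$ paths of length $j$. This is clear for $j=1$.

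Suppose it fails for some $j\ge2$. Then the paths use at least $K$ internal vertices in all. Add them one at a time until the number $v$ of internal vertices first reaches $K$, so that $K\le v<2K$. A path that brings $a\ge1$ new internal vertices brings at least $a+1\ge aj/(j-1)$ new edges. The union therefore contains $t=\lceil vj/(j-1)\rceil$ edges, with $K\le t\le4K$. By (4), $(j-1)/j<\gamma$, so their span is at most $v+2\le\gamma t+2$. They form a cluster, a contradiction.

Since $d\ge2K$, at least $(d/2)^j$ paths of length $j$ start at each vertex. Hence, for $0\le j\le i$, every ball of radius $j$ in $\Gamma_1$ has at least $(d/(2K))^j\ge(\Lambda D)^j$ vertices. Define
$$(j,b)=\begin{cases}(i,\ \Lambda D^i)&\text{if }\Lambda D^i\le x\quad\text{(Case A)},\\ (i-1,\ D^{i-1})&\text{otherwise}\quad\text{(Case B)}.\end{cases}$$
In both cases $1\le b\le x$, and every ball of radius $j$ has at least $b$ vertices.

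*Step 3: Restricting to the vicinity of random roots.* Draw $r$ independent uniform vertices of $\Gamma_1$ as roots. Each vertex is within distance $j$ of a root with probability at least $1-e^{-b/x}\ge b/(2x)$. By discarding vertices at random, we obtain a set $W_1$ of vertices within distance $j$ of the roots that contains each vertex with probability exactly $b/(2x)$. Construct an independent copy $W_2$. Let $R$ be the set of all roots, so that $|R|\le2r$.

Let $e(W_1,W_2)$ count the ordered adjacent pairs in $W_1\times W_2$, and put $w=\lfloor rb/2\rfloor\ge rb/4$. Then
$$\mathbb E\,e(W_1,W_2)\ge\frac{d(rb)^2}{2N},\qquad \mathbb E\big[(|W_1|+w)(|W_2|+w)\big]\le(rb)^2 .$$
We can thus fix an outcome with
$$e(W_1,W_2)\ge\frac d{2N}(|W_1|+w)(|W_2|+w).$$

Choose independent uniform subsets $U_t\subseteq W_t$ of size $\min\{w,|W_t|\}$, for $t=1,2$. A vertex of $W_t$ is kept with probability at least $w/(|W_t|+w)$. So some choice has $e(U_1,U_2)\ge dw^2/(2N)$. The set $W=U_1\cup U_2$ has at most $rb$ vertices. It contains at least $dw^2/(4N)\ge\kappa rb$ edges, where
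$$\kappa=\frac{db}{64x}=\frac{Qb}{256Kx^\gamma}.$$

Fix a breadth-first search forest in $\Gamma_1$ rooted at $R$. Let $\Gamma'$ consist of the edges inside $W$ that are not in this forest. It has at least $(\kappa-1)rb$ edges.

*Step 4: The smaller problem.* Put $s'=(1-\gamma)s\le e^{-\gamma_0}s$. We find $\lceil s'\rceil$ edges of $\Gamma'$ with span at most $\sigma+6r\ell$, for a number $\sigma\ge0$ with $j\sigma\le\gamma s$.

In Case A, let $\gamma'=\gamma/(i(1-\gamma))$, which lies in $[\gamma,1]$ by (4). We have $b^{\gamma'}=\Lambda^{\gamma'}x^\gamma\ge K^2x^\gamma$. Hence $\kappa\ge2Qb^{1-\gamma'}$, and $\Gamma'$ has at least $Q\,rb\,b^{1-\gamma'}$ edges. The induction hypothesis applies with $\ell-1,\gamma',rb,s'$ in place of $\ell,\gamma,N,s$. It gives $\sigma=\gamma's'=\gamma s/i$.

In Case B, $\kappa=QD^i/(256Kx)>K^2/256\ge2K$. Lemma 2 gives $\lceil s'\rceil$ edges of span at most $s'+1+r$. Take $\sigma=s'$. Then $j\sigma\le\gamma s$ by (4).

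*Step 5: Assembly.* Select $\lfloor\sigma\rfloor$ of the vertices covered by these edges, or all of them if there are fewer. Add the forest paths from the selected vertices to $R$. The paths contribute $f\le j\sigma\le\gamma s$ new edges. They cover at most $f+2r$ vertices, including the selected ones. At most $6r\ell+1$ vertices were not selected.

Finally, apply Lemma 2 to the unused edges of $\Gamma$, of which there are at least $QN-2Kr$. It supplies $\lceil\gamma s\rceil-f$ further edges of span at most $\gamma s+1-f+r$. We now have at least $s'+\gamma s=s$ edges, with span at most
$$\gamma s+6r\ell+3r+2\le\gamma s+6r(\ell+1).$$

### E. Proof of Theorem 1

Put $z=\lceil\beta\rceil+1\le k$, so that $\beta=z-2+\gamma$. Mark $k-z$ objects in each member. By Lemma 1, some $r$-set $R$ contains the marked objects of at least
$$K^{3+2/\gamma}r(N/r)^{z-\beta}=K^{3+2/\gamma}N(N/r)^{1-\gamma}$$
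members. Represent each such member by an edge joining two of its unmarked objects. Lemma 4 gives $s$ edges of span at most $\gamma s+8r\gamma^{-1}\ln K$. The corresponding members use, in addition, only $R$ and at most $(z-2)s$ other objects.

### F. Proof of Corollary 1

Let $\lambda=\ln\rho$ be large. Apply Theorem 1 with
$$\beta=\alpha-1/\lambda,\qquad s=\lceil M/\alpha\rceil,\qquad K=\lceil\lambda^2\rceil,\qquad r=\lceil s/K\rceil .$$
Here $\gamma$ is bounded away from zero, and $M\ge\lambda^5$ gives $\max\{K,k\}\le r\le M$. Since $N/r\le\alpha K\rho$ and $\rho^{k-\beta}=e\rho^{k-\alpha}$, the required number of members is at most $M\rho^{k-\alpha}\lambda^{O(1)}$. The span is at most
$$M+\alpha-s/\lambda+O(s\lambda^{-2}\ln\lambda)\le M.$$

For the last assertion, use Lemma 3 with $g=e^{2+\alpha}\rho^\alpha$. For large $\rho$, we have $m=\Theta(M\rho^{k-\alpha})$, $m\le\binom Nk$, and
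$$\phi m\le\frac{M\ln(e\rho)}{1+\alpha\ln(e\rho)}+1\le\frac M\alpha .$$

### G. Proof of Theorem 2

Condition (2) implies $L\ge n\to\infty$ and $\rho\ge G\to\infty$. In Lemma 3, $g=G^k$, so $L/\phi\le m=(1+o(1))L/\phi$. Eventually $L/\phi\le(n\rho/G)^k$, and thus $m\le(N/k)^k\le\binom Nk$. This proves the second assertion.

For the first, we allow $M$ to be real. By (1), replacing $M$ by $\lambda M$ with fixed $0<\lambda<1$ preserves (2), does not increase $L$, and multiplies $L$ by $\lambda+o(1)$. It therefore suffices, for each fixed small $\varepsilon>0$, to find $(1-2\varepsilon)L$ members of span at most $(1+4\varepsilon)M$.

Put $\alpha=k-\theta=M/L$. Then $\rho^\alpha=G^k$, and the family has at least $L\rho^{k-\alpha}$ members. By passing to a subsequence, we may assume that one of three cases holds.

*Case 1: $\alpha\to\infty$.* Let $z=\min\{k,\lceil(1+\varepsilon)\alpha\rceil\}$ and $r=\lceil\varepsilon M\rceil$. If $z<k$, Lemma 1 gives an $r$-set $R$ and at least
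$$L\rho^{z-\alpha}(\varepsilon/e)^k\ge L(\varepsilon G^\varepsilon/e)^k\ge L$$
members with at most $z$ objects outside $R$. If $z=k$, every member has this property for any $R$. Any $\lceil L\rceil$ such members have span at most $r+z\lceil L\rceil\le(1+2\varepsilon+o(1))M$.

*Case 2: $\alpha\to\alpha_0\in(0,\infty)$.* Let $\beta=(1+\varepsilon)\alpha_0$, $\gamma=\beta+1-\lceil\beta\rceil$, and $s=\lceil L\rceil$. Fix $K\ge512$ with $9\ln K/(\gamma K)\le\varepsilon\alpha_0$.

If $\beta>k-1$, we use Lemma 2. It applies because $L/\phi\ge(N/k)/(\phi\rho)$ and $\phi\rho\to0$. The span is at most $(\beta+1/K)s+1\le(1+2\varepsilon+o(1))M$.

If $\beta\le k-1$, we use Theorem 1 with $r=\lceil s/K\rceil=\Theta(M)$. It requires at most $C^kL\rho^{k-\beta}$ members, for a constant $C$. The family is large enough because $\rho^{\beta-\alpha}=G^{k(\varepsilon+o(1))}\ge C^k$. The span is again at most $(1+2\varepsilon+o(1))M$.

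*Case 3: $\alpha\to0$.* Put $c=1/\alpha$, so that $L=cM$ and $\ln\rho=ck\ln G$. We first choose positive integers $t_1,\dots,t_{k-1}\le\varepsilon n$ whose product $T$ satisfies
$$(1-\varepsilon)^2c\le T\le(1-\varepsilon)c.\tag{5}$$
Let $y=(1-\varepsilon)c$ and $t=\lceil c^{1/(k-1)}\rceil$. Since $c\le L/n$, condition (2) gives $t=o(n)$. Choose $t_2,\dots,t_{k-1}\le t$ with the largest product $T_0\le\varepsilon y$, and set $t_1=\lfloor y/T_0\rfloor$. This gives (5). If $T_0=t^{k-2}$, then $t_1\le t$. Otherwise maximality gives $T_0>\varepsilon y/2$, so $t_1\le2/\varepsilon$.

Add dummy objects and split the objects at random into parts $V_0,\dots,V_{k-1}$ of size $N_0=\lceil N/k\rceil$. A member meets every part with probability at least $k!/k^k\ge e^{-k}$. Fix a partition for which at least this fraction of the members do so, and keep only those members.

For $i\ge1$, divide $V_i$ as evenly as possible into $t_i\lceil\rho/\varepsilon\rceil$ blocks. Any $t_i$ of these blocks contain at most $2\varepsilon n+t_i\le3\varepsilon n$ objects. A *cell* is a choice of one block from each of $V_1,\dots,V_{k-1}$. For $v\in V_0$ and a cell, let $X$ count the members that contain $v$ and have their other objects in the cell. For uniformly random $v$ and cell,
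$$\mathbb EX\ge\frac{e^{-k}cM(\rho/G)^k}{N\,T\,(2\rho/\varepsilon)^{k-1}}\ge\mu,\qquad\text{where }\mu=\Big(\frac{\varepsilon}{6G}\Big)^k .$$

We shall find $MT$ members within $\lceil M\rceil$ objects of $V_0$ and at most $t_i$ blocks of each $V_i$. Their span is at most $M+1+3\varepsilon M$, so (5) will finish the proof.

Suppose first that $\mathbb E[X\mathbf 1\{X\ge T\}]\ge\mu/2$. For some cell, the values $X\ge T$ then sum over $v$ to at least $N_0\mu/2\ge M\rho\mu/(2k)$. This is at least $MT$, because $\rho=G^{ck}$ and $c\to\infty$. Take $\lceil M\rceil$ of the objects $v$ with $X\ge T$, or all of them if there are fewer.

Otherwise $\sum_{1\le j<T}\Pr\{X\ge j\}\ge\mu/2$. Hence some $1\le j<T$ has $\Pr\{X\ge j\}\ge q_0$, where $q_0=\mu/(4j^2)$. Lowering one factor $t_i\ge2$ by one at most halves the product. We can thus choose $1\le t_i'\le t_i$ whose product $T'$ satisfies $T/j\le T'\le\min\{T,2T/j\}$. Define $q_i=(q_{i-1}/2)^{t_i'}$. For all $0\le i\le k-1$,
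$$\ln\frac1{q_i}\le T'\ln\frac{2^{k+2}j^2}{\mu}\le T\Big(\ln\frac{2^{k+2}}\mu+2\Big)\le(1-\varepsilon+o(1))\ln\rho .$$
As $\ln k=o(\ln\rho)$, every $q_i$ is at least $k/\rho$.

We now apply the convexity argument of Erdős [13] to the blocks. Choose independently and uniformly an object $v\in V_0$, a set of $t_l'$ blocks in $V_l$ for each $1\le l\le i$, and one block in each later part. We claim that, with probability at least $q_i$, all resulting cells have $X\ge j$. This holds for $i=0$.

To pass from $i-1$ to $i$, condition on all choices outside $V_i$. Let $Z$ be the fraction of blocks in $V_i$ for which the event of stage $i-1$ holds, so that $\mathbb EZ\ge q_{i-1}$. A uniform set of $t_i'$ blocks consists of such blocks with probability at least $(Z-\varepsilon/\rho)_+^{t_i'}$. Since $\varepsilon/\rho\le q_{i-1}/2$, Jensen's inequality proves the claim.

At $i=k-1$, we obtain a choice of blocks for which at least $kN_0/\rho\ge M$ objects $v$ have $X\ge j$ in all $T'$ cells. The blocks are disjoint, so no member is counted twice. Any $\lceil M\rceil$ of these objects give at least $MjT'\ge MT$ members.

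### H. Proof of Theorem 3

Write $\pi=1-\psi$. Let $L^*=n$ in (i) and $L^*=L$ in (ii). Since $\phi\to0$, (1) gives
$$\phi\ln(L^*/\phi)=\phi\ln n+o(1).\tag{6}$$

*Upper bound.* There is a family of size $m=(1+o(1))L^*/\phi$ in which any $M$ objects contain at most $\phi m$ members. In (ii), this is Lemma 3. In (i), take $m=\lceil n/\phi\rceil\le N/k$ disjoint sets.

Put $a=(\psi-\phi)/(1-\phi)$. Let the request be one fixed member with probability $a$, and a uniformly random member otherwise. Its merit probability is at most $a+(1-a)\phi=\psi$. Its entropy is at most
$$h(a)+\frac{\pi}{1-\phi}\ln m .$$
If $\phi=\psi$, this is $\ln m=F(L^*)+o(1)$. Otherwise $\phi\ln n=1$ and $a-\psi\to0$, so (6) gives the same conclusion.

*Lower bound.* Fix a small $\varepsilon>0$, and put
$$M_1=(1-\varepsilon)M,\qquad n_0=\lfloor\varepsilon n\rfloor,\qquad n_1=\lfloor M_1/k\rfloor,\qquad m^*=L^*/\phi .$$
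Let $s(m)$ be the largest integer such that every family of size $m$ has $s(m)$ members of span at most $M_1$. It is nondecreasing in $m$. We claim that eventually, for all $m\ge n_1$,
$$s(m)\ge\begin{cases}(1-2\varepsilon)L^*,&m\ge\varepsilon m^*,\\[4pt] \dfrac{L^*}{4(1+\ln(m^*/m))},&m<\varepsilon m^*.\end{cases}\tag{7}$$

In (i), this follows from $s(m)\ge n_1$. In (ii), let $x=\min\{1,m/m^*\}$. If $x\ge\sqrt{\phi\rho}$, then (2) holds for the pair $(M_1,\phi/x)$, and $L(M_1,\phi/x)\le L$. Theorem 2 and (1) give
$$s(m)\ge(1-o(1))L(M_1,\phi/x)\ge\frac{(1-\varepsilon-o(1))L}{1+\ln(1/x)/(k\ln G)} .$$
The error is uniform in $x$, because Theorem 2 holds along every sequence satisfying (2). If $x<\sqrt{\phi\rho}$, then eventually $x<\varepsilon$ and
$$\frac Ln=\frac k{k-1}\Big(1+\frac{\ln(1/(\phi\rho))}{k\ln G}\Big)\le2\big(1+\ln(1/x)\big).$$
In that case $s(m)\ge n_1\ge n/2$ suffices. This proves (7).

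Now let $\psi(P)\le\psi$. Let $a$ be the total probability of the $n_0$ most likely requests, and put $\delta=\psi-a$. List the remaining positive probabilities as $q_1\ge q_2\ge\cdots$. They sum to $\pi+\delta$. The first $n_0$ requests can be served together with any $M_1$ further objects. Therefore $0<\delta\le\psi$ and
$$\sum_{m\le n_1}q_m\le\delta,\qquad q_m\le\frac{\delta}{s(m)},\qquad q_m\le\frac1{n_0}.\tag{8}$$

Define $\eta=16\int_0^\varepsilon(1+\ln(1/x))^2\,dx$, which tends to zero with $\varepsilon$. For $n_1<m<\varepsilon m^*$, use $q_m\ln(L^*/s(m))\le\delta L^*/s(m)^2$. For larger $m$, use the first line of (7). Summing gives
$$\sum_{m>n_1}q_m\ln\frac{L^*}{s(m)}\le3\varepsilon+\frac{\eta\delta}\phi .\tag{9}$$

We split the entropy into three sums. Each of the first $n_0$ requests has probability at most $\psi$. The terms $q_m$ with $m\le n_1$ have total mass at most $\delta$ and satisfy $\ln(1/q_m)\ge\ln n_0$. The others satisfy $\ln(1/q_m)\ge\ln(L^*/\delta)-\ln(L^*/s(m))$. Since $L^*/\delta\ge n_0$, (8) and (9) yield
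$$H(P)\ge(\psi-\delta)\ln\frac1\psi+\delta\ln n_0+\pi\ln\frac{L^*}\delta-3\varepsilon-\frac{\eta\delta}\phi .\tag{10}$$

Suppose that $\psi>1/\ln n$. The terms of (10) that are linear in $\delta$ eventually have total coefficient at least $\lambda=(1-2\eta)\ln n$. For every $\delta>0$, we have $\lambda\delta-\pi\ln\delta\ge\pi\ln(e\lambda/\pi)$. Hence
$$H(P)\ge F(L^*)+\ln(1-2\eta)-3\varepsilon .$$

Suppose instead that $\psi=\phi\le1/\ln n$. Then $\delta\ln n_0=\delta\ln n-o(1)$, and
$$\ln(\psi/\delta)\ge1-\delta/\psi\ge(\psi-\delta)\ln n.$$
By (10) and (6),
$$H(P)\ge\pi\ln\frac{L^*}\psi+\pi\psi\ln n-3\varepsilon-\eta-o(1)=F(L^*)-3\varepsilon-\eta-o(1).$$
Both estimates are uniform in $P$. Letting $\varepsilon\to0$ completes the proof.

### I. Proof of Corollary 2

Let $L^*$ be $M/k$ if $\theta<1$ and $M/(k-\theta)$ if $\theta>1$. Fix $0<\varepsilon<1$, and put $\psi_\pm=(1\pm\varepsilon)L^*e^{-H}=\Theta(\rho^{-\theta})$. Theorem 3 applies to both values and gives
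$$H_{\min}(\psi_\pm)=H-\ln(1\pm\varepsilon)+o(1).$$
Thus $H_{\min}(\psi_+)<H<H_{\min}(\psi_-)$ eventually, and the minimum lies between $\psi_-$ and $\psi_+$.

### J. Proof of Theorem 4

Put $L_t=\binom{M-k+t}{t}$, which is nondecreasing in $t$. By the formula in Definition 3, $P(S)$ does not decrease when an object of $S$ is replaced by one outside $S$ of at least the same weight.

Let $\psi(P)\le\psi$, and let $S$ have $t$ objects outside $[M]$. There are $L_t$ ways to replace them by objects of $[M]\setminus S$. Hence
$$P(S)\le\frac1{L_t}\sum_{S\cap[M]\subseteq S'\subseteq[M]}P(S')\le\frac\psi{L_t},\tag{11}$$
where $S'$ ranges over $k$-sets. Sum the first inequality over all such $S$. Each $S'$ appears $\binom kt\binom{N-M}t$ times, so
$$\Pr\{|S\setminus[M]|=t\}\le\frac{\psi}{L_t}\binom kt\binom{N-M}t=O(\psi\rho^t).$$
The request therefore has at least $j$ objects outside $[M]$ with probability $1-O(\psi\rho^{j-1})$. By (11),
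$$H(P)\ge\ln\frac1\psi+\big(1-O(\psi\rho^{j-1})\big)\ln L_j=\ln\frac{L_j}\psi-o(1).$$

Conversely, let $N_1$ be the least integer with $\binom{N_1}j>L_j/\psi$. Since $L_j/\binom{N-k+j}j\le\rho^{-j}<\psi$, we have $N_1\le N-k+j$. Assign weight $w$ to $k-j$ objects, weight 1 to $N_1$ others, and weight 0 to the rest, and normalize.

As $w\to\infty$, the request becomes the $k-j$ heavy objects together with a uniform $j$-subset of the $N_1$ others. This limit has merit probability $L_j/\binom{N_1}j<\psi$. Its entropy is $\ln\binom{N_1}j=\ln(L_j/\psi)+o(1)$, because $N_1\to\infty$. Both quantities are continuous in $P$, which gives the upper bound.

### K. Proof of Corollary 3

A uniformly random member of the family in Lemma 3 gives the upper bound.

For the lower bound, let $g'\to\infty$ so slowly that $g'\rho^{-k}\le1/\ln n$ and $g'\rho^{1-k}\to0$. Condition (2) holds at $\phi=g'\rho^{-k}$, with $L=M\ln\rho/\ln g'$. Since $H_{\min}$ is nonincreasing, Theorem 3 gives
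$$H_{\min}(g\rho^{-k})\ge\ln(M\rho^k\ln\rho)-\ln(g'\ln g')-o(1).$$
If $\ln(M\rho^k\ln\rho)-H_{\min}(g\rho^{-k})$ tended to infinity along a subsequence, a sufficiently slow choice of $g'$ would contradict this inequality.
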